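# ITERATION COMPLEXITY OF THE SEMISTOCHASTIC DECOMPOSITION SCHEME

Claude

*Autonomous unpublished manuscript*

The semistochastic decomposition scheme for $\sup_{x\in X}\inf_{y\in Y}S(x,y)$ adds one subproblem solution and one random point to the master problem in each iteration. It is known to be finite with probability 1. We determine the order of its worst-case expected number of iterations, with no convexity assumption. Let $Y\subset\mathbb R^r$ be Jordan measurable of positive volume, let the random points be uniform, and let $S$ be $L$-Lipschitz in $y$. Let $V$ be the volume of $Y$ divided by that of a ball of radius $\delta=\text{tolerance}/L$. As $\delta\to0$ and then $r\to\infty$, the worst case is $\Theta(r\ln r)\,V$ for every norm. For the maximum norm it is $(r\ln r+r\ln\ln r+O(r))V$, against $2^rV$ without the random points. A nonasymptotic upper bound is also given.

## 1. INTRODUCTION

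The decomposition methods of Dantzig and Wolfe [1] and of Benders [2] alternate between a master problem and a subproblem. The same principle applies to

$$s^*=\sup_{x\in X}\inf_{y\in Y}S(x,y),\tag{1}$$

where $S$ is a real function. One replaces $Y$ by a finite subset and repeatedly enlarges this subset by a worst point for the current $x$ (Blankenship and Falk [3]). Tran Quoc Chien [4] proposed adding a random point as well. He proved that the resulting scheme is finite with probability 1 if $Y\subset\mathbb R^r$ is bounded, the functions $S(x,\cdot)$ are uniformly equicontinuous, the random points have full support and the tolerances are compatible. His theorem gives no iteration bound.

Each half of the scheme can be estimated by known methods. For the deterministic half one uses a packing argument (see Mutapcic and Boyd [5], and Turan, Jäschke and Kannan [6] for rates in the nonconvex case). In the notation of the abstract, this gives at most $(2^r+o(1))V$ iterations. The random half alone needs about $V\ln V$ points to cover $Y$ (see Janson [7]).

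We show that the combination does better than these estimates for either half. Theorem 1 is a nonasymptotic bound, valid when small balls have probability at least a power of their radius. Theorem 2 is the main result. For uniform random points, as $\delta\to0$ and then $r\to\infty$, it locates the worst case within a factor $e/(e-1)+o(1)$ for every norm. It gives the leading constant for the $\ell_q$ norms with fixed $2<q\le\infty$. For these norms the random points save a factor exponential in $r$.

The tools come from discrete geometry. Completing a random covering by a packing is Rogers' idea [8], and Theorem 1 adapts it to the scheme. The two-scale argument of Lemma 3 extends to all norms an argument used for Euclidean balls by Dumer [9] and by Bukh, Gao, Liu, Pikhurko and Sun [10]. The latter authors also show, by a second moment method which we use in Lemma 7, that random translates of a convex body with density below $(\frac12-o(1))r\ln r$ leave a hole. This does not bound the scheme from below, because the subproblem solutions fill holes. We need many mutually distant holes, selected without knowledge of future random points and forced by a single function $S$. To find them we carry the packing method of Campos, Jenssen, Michelen and Sahasrabudhe [11], as extended to all norms by Schildkraut [12], into the uncovered set.

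## 2. SEMISTOCHASTIC DECOMPOSITION SCHEME

Let $v,v_1,v_2,\dots$ be independent, identically distributed random points of $Y$. The scheme of [4] is as follows.

**Initiation:** Fix tolerances $\varepsilon_1,\varepsilon_2\ge0$, $\varepsilon_3>0$ and a nonempty set $Y_0\subset Y$.

**Iteration:** $k=1,2,\dots$

(i) Find $(x_k,\bar y_k)\in X\times Y_{k-1}$ such that $S(x_k,\bar y_k)$ is within $\varepsilon_1$ of both $\inf_{y\in Y_{k-1}}S(x_k,y)$ and $\sup_{x\in X}\inf_{y\in Y_{k-1}}S(x,y)$.

(ii) Find $y_k\in Y$ with $S(x_k,y_k)\le\inf_{y\in Y}S(x_k,y)+\varepsilon_2$. Stop if

$$|S(x_k,\bar y_k)-S(x_k,y_k)|\le\varepsilon_3.\tag{2}$$

Otherwise put $Y_k=Y_{k-1}\cup\{y_k,v_k\}$.

On termination, $(x_k,y_k)$ solves (1) with precision $\max\{\varepsilon_2,\varepsilon_1+\varepsilon_3\}$ [4, Remark 2]. We write $N$ for the number of iterations in which (2) fails. Throughout, we assume that the solutions in (i) and (ii) exist, that $N$ is measurable, and that

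$$\varepsilon_1<\varepsilon_3,\qquad\varepsilon_2\le\varepsilon_3.\tag{3}$$

Our hypothesis on $S$ involves a number $\delta>0$ and jointly measurable pseudometrics $d_1,\dots,d_M$ on $Y$:

$$\forall (x,y)\ \ \exists j\ \ \forall y':\quad d_j(y,y')\le\delta\ \Rightarrow\ S(x,y')\le S(x,y)+\varepsilon_3-\varepsilon_1.\tag{4}$$

If every $S(x,\cdot)$ is $L$-Lipschitz, then (4) holds with $M=1$ and $\delta=(\varepsilon_3-\varepsilon_1)/L$.

**Lemma 1.** Under (4), for each $k\le N$ there is an index $j(k)$ such that $d_{j(k)}(y_k,y')>\delta$ for all $y'\in Y_{k-1}$.

*Proof.* Take the index given by (4) for $(x_k,y_k)$. If some $y'\in Y_{k-1}$ were within distance $\delta$ of $y_k$, then

$$S(x_k,y_k)-\varepsilon_2\le S(x_k,\bar y_k)\le S(x_k,y')+\varepsilon_1\le S(x_k,y_k)+\varepsilon_3,$$

and (2) would hold. □

**Remark 1.** The hypotheses of the theorem in [4] imply (3), and (4) with $M=1$ and the norm as distance. Since $Y$ is bounded there, Lemma 1 bounds $N$ for every sequence $v_k$. This is the standard packing argument. The random points are therefore not needed for finiteness. Their effect is on the speed.

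**Theorem 1.** Suppose that (4) holds and that, for some $p>0$ and $s\ge1$,

$$\mathsf P\{d_j(v,y)\le\eta\delta\}\ge p\,\eta^s\qquad\forall j,\ \ \forall y\in Y,\ \ \forall\eta\in(0,1].\tag{5}$$

For $t\ge2$ put $R=M(et)^se^{-t}$. Then

$$\mathsf EN\le1+\frac{t+R}{p},\qquad \mathsf P\Big\{N>1+\frac{t+1}{p}\Big\}\le R.$$

In particular, $\mathsf EN\le1+(1+2\ln M+2s\ln 3s)/p$.

*Proof.* Let $\mu$ be the law of $v$. Put $n=\lceil t/p\rceil$, $\eta=1/t$ and

$$Z_j=\{z\in Y: d_j(z,v_i)>(1-\eta)\delta\ \ \forall i\le n\}.$$

Consider the points $y_k$ with $n<k\le N$ and $j(k)=j$. By Lemma 1, their closed $d_j$-balls of radius $\eta\delta$ are disjoint and lie in $Z_j$. Each has measure at least $pt^{-s}$, so

$$N\le n+\frac{t^s}{p}\sum_j\mu(Z_j).$$

By Fubini's theorem and (5), $\mathsf E\mu(Z_j)\le\exp(-np(1-\eta)^s)\le e^{s-t}$. Taking expectations gives the first bound, and Markov's inequality gives the second. Finally, $s\ln(et)\le s\ln 2s+t/2$, so $R\le1$ for $t=2\ln M+2s\ln3s$. □

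**Remark 2.** The dependence on $M$ is only logarithmic. Let $Y=[0,1]^r$ and $S(x,y)=\min_JS_J(x,y_J)$, where $J$ runs over the sets of $m$ coordinates and each $S_J(x,\cdot)$ is 1-Lipschitz in the maximum norm. Take $\varepsilon_1=\varepsilon_2=0$, $\varepsilon_3=\delta\le\frac12$ and $v$ uniform. Theorem 1 applies with $d_J(y,y')=\max_{i\in J}|y_i-y'_i|$, $s=m$ and $p=\delta^m$, and gives

$$\mathsf EN=O\big(m\ln(2r)\,\delta^{-m}\big).$$

Without random points, $\binom rm\lfloor1/(2\delta)\rfloor^m$ iterations can occur. To see this, let $X$ consist of the points of $Y$ with exactly $m$ nonzero coordinates, all multiples of $2\delta$. Take $S(x,y)=d_{\operatorname{supp}x}(x,y)$ and $Y_0=\{0\}$, and let the subproblem return $y_k=x_k$. Every unused $x$ has master objective at least $2\delta$, so all of $X$ is visited.

## 3. WORST-CASE NUMBER OF ITERATIONS

From now on $\mathbb R^r$ carries an arbitrary norm. We write $|A|$ for volume and $\#A$ for cardinality. The set $Y\subset\mathbb R^r$ is bounded, $|Y|>0$ and $|\partial Y|=0$. The point $v$ is uniform on $Y$, and $Y_0=\{y_0\}$.

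Let $W(\delta)$ be the supremum of $\mathsf EN$ over all $X$, $S$, tolerances and choices of solutions for which (3) and (4) hold, with $M=1$ and the norm as distance. Put

$$V=\frac{|Y|}{|\{z:\|z\|\le\delta\}|},\qquad \theta^-=\liminf_{\delta\to0}\frac{W(\delta)}V,\qquad\theta^+=\limsup_{\delta\to0}\frac{W(\delta)}V.$$

Let $K$ be the closed ball of the norm with centre $0$ and volume 1. We rescale space so that the ball of radius $\delta$ becomes $K$. Then $|Y|=V\to\infty$, and any neighbourhood of $\partial Y$ of fixed width has volume $o(V)$. Call a set *separated* if no difference of two distinct points of it lies in $K$. By Lemma 1, $\{y_1,\dots,y_N\}$ is separated.

Let $h(z)$ be $\|z\|_2$ times the $(r-1)$-dimensional volume of the orthogonal projection of $K$ onto $z^\perp$. Put

$$g(z)=|K\cap(K+z)|,\qquad\lambda=-\ln|\{z:h(z)\le1\}|.$$

By homogeneity, $|\{h\le u\}|=u^re^{-\lambda}$. The set $\{h\le1\}$ is the polar projection body of $K$. Its volume is at most $(2\pi/r)^{r/2}$ by Petty's inequality [13] (see [12, Section 4]), and at least $\binom{2r}{r}r^{-r}$ by Zhang's inequality [14]. Hence

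$$\frac r2\ln\frac r{2\pi}\le\lambda\le r\ln r.\tag{6}$$

All estimates for large $r$ below are uniform in the norm and in $Y$. The next lemma is due to Schmuckenschläger [15].

**Lemma 2.** We have $1-h(z)\le g(z)\le e^{-h(z)}$, and $\{h\le u\}\subset2uK$ for $u>0$.

*Proof.* Let $l(w)$ be the length of the chord of $K$ parallel to $z$ over $w\in z^\perp$. For $u\ge0$,

$$g(uz)=\int(l(w)-u\|z\|_2)_+\,dw.$$

So $g(z)\ge1-h(z)$, and $u\mapsto g(uz)$ has right derivative $-h(z)$ at $0$. This function is log-concave by the Brunn–Minkowski inequality, which gives the upper bound. If $h(z)<1$, then $g(z)>0$ and so $z\in2K$. The inclusion follows by homogeneity. □

**Lemma 3.** For large $r$ we have $\theta^+\le r\ln r+r\ln\ln r+2r+1$. Moreover, $\theta^+\le(1+o(1))\lambda$ as $r\to\infty$.

*Proof.* Given $t\ge2$, let $n=\lceil tV\rceil$. Call $y_k$ *late* if $n<k\le N$ and $y_k+3K\subset Y$, and let $N'$ be the number of late points. The sets $y_k+\frac12K$ are disjoint, so only $o(V)$ points violate the inclusion. Thus

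$$N\le tV+N'+o(V).$$

For $0<\eta\le\frac12$ put $K'=(1-\eta)K$, $Y'=\{w:w+2K\subset Y\}$ and

$$\nu(w)=\#\{i\le n:v_i\in w+K'\}.$$

If $y$ is late, then $y+\frac12K\subset Y'$, and $\nu=0$ on $y+\eta K$ by Lemma 1.

First take $\eta=1/t$. Then $N'\le\eta^{-r}|\{w\in Y':\nu(w)=0\}|$, whence $\mathsf EN'\le Vt^re^{r-t}$. For $t=r\ln r+r\ln\ln r+2r$ and large $r$, this is at most $V$. The first assertion follows.

For the second, fix $\kappa\in(0,1)$ and take

$$t=(1+\kappa)\lambda,\quad\eta=r^{-2},\quad\sigma=\sqrt{\ln r},\quad m=r\sigma,\quad D=\{h\le e^{-4\sigma}\}.$$

Then $|D|=e^{-4r\sigma-\lambda}$, and $\eta K+D\subset\frac12K$ for large $r$ by Lemma 2. Define

$$F_1=\{w\in Y':\nu(w)\le m\},\qquad F_2=\{(w,z)\in Y'\times D:\nu(w)=0,\ \nu(w+z)>m\}.$$

Let $y$ be late. Each pair $(w,z)\in(y+\eta K)\times D$ either lies in $F_2$ or satisfies $w+z\in F_1\cap(y+\frac12K)$. Therefore

$$\eta^r|D|\le\big|F_2\cap((y+\eta K)\times D)\big|+\eta^r\big|F_1\cap(y+\tfrac12K)\big|.$$

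Summing over the late points gives

$$N'\le\frac{|F_1|}{|D|}+\frac{r^{2r}|F_2|}{|D|}.\tag{7}$$

We use Chernoff's bounds for a binomial variable $B$ with mean $a$: $\mathsf P\{B\ge m\}\le(ea/m)^m$, and $\mathsf P\{B\le m\}\le e^{-a}(ea/m)^m$ if $m\le a$.

For $w\in Y'$ and $V\ge1$, the mean of $\nu(w)$ lies between $t(1-1/r)$ and $t+1\le3r\sigma^2$. Hence

$$\frac{\mathsf E|F_1|}{V|D|}\le\exp\big(\lambda+4r\sigma-t(1-1/r)+r\sigma\ln9\sigma\big).$$

By (6), the exponent is $-(\kappa-o(1))\lambda$.

If $(w,z)\in F_2$, then more than $m$ random points lie in $(w+z+K')\setminus(w+K')$. By Lemma 2, this set has volume at most $(1-\eta)^{r-1}h(z)\le e^{-4\sigma}$. For large $r$, the probability of this event is at most

$$(9\sigma e^{-4\sigma})^{r\sigma}\le r^{-3r}.$$

So (7) gives $\mathsf EN'\le V$ for large $r$, and $\theta^+\le(1+\kappa)\lambda+1$. □

For the lower bounds we use a one-player game. In move $k$ the player knows $v_1,\dots,v_{k-1}$. The player either quits or picks a point with rational coordinates

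$$a_k\in Y\setminus\big(\{y_0,a_1,v_1,\dots,a_{k-1},v_{k-1}\}+K\big).$$

Let $\|\cdot\|_K$ be the norm with unit ball $K$.

**Lemma 4.** Suppose that a measurable strategy makes $E$ moves in expectation, and let $\xi>0$. Then there are a finite set $X$ and a function $S$, 1-Lipschitz in $y$ for $\|\cdot\|_K$, such that $\mathsf EN\ge E-\xi$ for $\varepsilon_1=\varepsilon_2=0$, $\varepsilon_3=1$ and every choice of solutions. In particular, $W(\delta)\ge E$.

*Proof.* We may assume $E>\xi$. The number of moves is bounded. Make the strategy quit at its first attempt to leave a finite set $G$ of rational points of $Y\setminus(y_0+K)$. By monotone convergence, a large enough $G$ loses at most $\xi/2$ in expectation.

In the game restricted to $G$, the state is the set $A\subset G$ of points still allowed. A move $a\in A$ leads to the smaller state $A\setminus(\{a,v\}+K)$, with $v$ independent of the past. By induction on $\#A$, some rule $A\mapsto a(A)\in A$ maximizes the expected number of remaining moves. This rule makes at least $E-\xi/2$ moves in expectation.

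Let $X$ be the family of nonempty subsets of $G$. For $\eta>0$, with distances measured in $\|\cdot\|_K$, put

$$S(A,y)=\min\big\{1+\eta(1+\#A),\ \ \eta+\operatorname{dist}(y,A),\ \ \|y-a(A)\|_K\big\}.$$

Consider the event that no distance from a point of $G$ to a point of $G\cup\{y_0,v_1,\dots,v_{\#G}\}$ lies in the interval $(1,1+\eta(1+\#G))$. Its probability tends to 1 as $\eta\to0$. We claim that on this event the scheme follows the rule.

Suppose it has done so before iteration $k$, and that $A_*=G\setminus(Y_{k-1}+K)$ is nonempty. The master objective $\min_{y\in Y_{k-1}}S(A,y)$ equals $1+\eta(1+\#A)$ if $A\subset A_*$, and is at most $1+\eta$ otherwise. Hence $x_k=A_*$ and $S(x_k,\bar y_k)>1$. The subproblem has the unique solution $y_k=a(A_*)$, with value $0$. So (2) fails, and the claim follows by induction. It remains to take $\eta$ small. □

Let $\alpha(A)$ be the largest cardinality of a separated subset of $A$. Let $\Pi_t$ be a Poisson process of intensity $t$ in $\mathbb R^r$, and put

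$$U_t=\mathbb R^r\setminus(\Pi_t+K),\qquad Q_\ell=(0,\ell)^r,\qquad\rho(t)=\liminf_{\ell\to\infty}\ell^{-r}\,\mathsf E\,\alpha(U_t\cap Q_\ell).$$

In particular, $\rho(0)$ is $2^r$ times the translative packing density of $K$.

**Lemma 5.** Let $0=t_0<t_1<\dots<t_m$, with every $\rho(t_i)>0$. If

$$\sum_{i=1}^m\frac{t_i-t_{i-1}}{\rho(t_i)}<1,$$

then $\theta^-\ge t_m$.

*Proof.* Choose $\ell_0$ with $K\subset(-\ell_0/2,\ell_0/2)^r$. Fix $\ell$ large and $\beta>0$ small, so that the numbers $b_i=\mathsf E\,\alpha(U_{t_i}\cap Q_\ell)$ satisfy

$$(1+\beta)(\ell+\ell_0)^r\sum_i\frac{t_i-t_{i-1}}{b_i}<1.$$

A *box* is a translate $Q$ of $Q_\ell$ by a vector of $(\ell+\ell_0)\mathbb Z^r$ such that $Q+K\subset Y\setminus\{y_0\}$. The sets $Q+K$ are disjoint, and there are $(1-o(1))V(\ell+\ell_0)^{-r}$ boxes. For large $V$ we can therefore form disjoint groups $\mathcal G_1,\dots,\mathcal G_m$ of boxes with

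$$\#\mathcal G_i=\lceil(1+\beta)(t_i-t_{i-1})V/b_i\rceil.$$

The player visits the boxes of $\mathcal G_1$, then those of $\mathcal G_2$, and so on. On entering $Q$, the player selects a largest separated subset of the part of $Q$ not covered by the sets $v_j+K$ drawn so far. This part is open, so the subset can be taken rational, and first in a fixed enumeration. Its points are played in turn. If a new random point falls in $Q+K$ meanwhile, the remaining points are discarded. All these moves are legal.

Put $C=\alpha(Q_\ell)$. A given box is interrupted with probability at most $C(\ell+\ell_0)^r/V$. So the expected number of discarded points is bounded as $V\to\infty$. With probability tending to 1, at most $\sqrt V$ points are discarded.

Let $n_i=\lfloor t_iV\rfloor$ and

$$Z_i=\sum_{Q\in\mathcal G_i}\alpha\big(Q\setminus(\{v_1,\dots,v_{n_i}\}+K)\big).$$

The points among $v_1,\dots,v_{n_i}$ that fall in $Q+K$ converge in total variation to a Poisson process of intensity $t_i$, uniformly over the boxes. Thus

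$$\mathsf EZ_i=(1+\beta+o(1))(t_i-t_{i-1})V.$$

Changing one $v_j$ changes $Z_i$ by at most $2C$, so $\operatorname{Var}Z_i=O(V)$ by the Efron–Stein inequality. Consequently, with probability tending to 1,

$$Z_i\ge n_i-n_{i-1}+\sqrt V\qquad\forall i.$$

Assume that both events occur. We show by induction that at least $n_i$ moves have been made when $\mathcal G_i$ is finished. Suppose this holds for $i-1$ and fails for $i$. Then every box of $\mathcal G_i$ was entered before $v_{n_i}$ was drawn. The subsets selected in these boxes therefore contain at least $Z_i$ points, of which at least $n_i-n_{i-1}$ were played. This is a contradiction.

The expected number of moves is thus at least $(t_m-o(1))V$, and Lemma 4 applies. □

The next proof uses the following result [11, Theorem 1.3]. *If a graph on $n$ vertices has degrees at most $\Delta$, and any two distinct vertices have at most $\Delta/(2\ln\Delta)^7$ common neighbours, then it has an independent set of size at least $(1-o(1))n\ln\Delta/\Delta$, where $o(1)\to0$ as $\Delta\to\infty$.*

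**Lemma 6.** For fixed $\kappa>0$ and large $r$,

$$\rho(t)\ge(1-\kappa)(\lambda-t)\qquad\forall t\in[0,2\lambda/3].$$

*Proof.* Put

$$\omega=r^{-10},\qquad I=\{z:g(z)>\omega\},\qquad H=e^{\lambda-t}(20\ln r)^{-r},\qquad k=r^2.$$

By (6), $H\le r^r$ and $\ln H=(1-o(1))(\lambda-t)$, which has order $r\ln r$. By Lemma 2, $|I|\le(10\ln r)^re^{-\lambda}$, so $He^t|I|\le2^{-r}$.

Let $\Xi$ be a Poisson process of intensity $He^t$ on $Q=Q_\ell$, independent of $\Pi_t$. Define

$$\Lambda=\{u\in\Xi\cap U_t:\ \Xi\cap(u+I)=\{u\}\}.$$

The Mecke formula [16, Chapter 4] gives $\mathsf E\,\#\Lambda\ge(1-2^{-r})H|Q|$.

Differences of distinct points of $\Lambda$ lie outside $I$. For any $j\le k+2$ points with this property, the corresponding translates of $K$ have a union of volume at least $j-\omega j^2/2$. So the points all lie in $U_t$ with probability at most $e^{-tj+t\omega j^2/2}\le2e^{-tj}$. By the multivariate Mecke formula, for measurable $B\subset Q^j$,

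$$\mathsf E\,\#\{j\text{-tuples of distinct points of }\Lambda\text{ lying in }B\}\le2H^j|B|.\tag{8}$$

Join two points of $\Lambda$ when their difference lies in $K$, and put $\Delta=(1+2/r)H$.

Apply (8) to the tuples $(u,u_1,\dots,u_k)$ with all $u_i\in u+K$. Here $|B|\le|Q|$. A vertex of degree above $\Delta$ accounts for at least $(\Delta-k)^k\ge((1+1/r)H)^k$ tuples. So the expected number of such vertices is at most

$$2H|Q|(1+1/r)^{-k}=o(H|Q|).$$

Next apply (8) to the tuples $(u,w,u_1,\dots,u_k)$ with $w-u\in2K\setminus I$ and all $u_i\in(u+K)\cap(w+K)$. Here $|B|\le2^r\omega^k|Q|$. A pair with more than $3\omega H$ common neighbours accounts for at least $(2\omega H)^k$ tuples. So the expected number of such pairs is at most

$$2^{1+r-k}H^2|Q|=o(H|Q|).$$

Delete all vertices of the first kind and one vertex of each pair of the second kind. In expectation, at least $(1-o(1))H|Q|$ vertices remain. For large $r$ we have $3\omega H\le\Delta/(2\ln\Delta)^7$, so the quoted theorem applies to the remaining graph. Its independent sets are separated subsets of $U_t\cap Q$. Therefore

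$$\mathsf E\,\alpha(U_t\cap Q)\ge(1-o(1))|Q|\ln H,$$

uniformly in $\ell$ and $t$. □

**Lemma 7.** For every $c>1$ there is a constant $C$ such that, for large $r$, the condition $\rho(0)\ge c^r$ implies

$$\theta^-\ge\lambda+r\ln\ln r-Cr.$$

*Proof.* Define $\beta$ by $1+2\beta=\sqrt c$. Put $C=\ln(12/\beta)$ and $T=\lambda+r\ln\ln r-Cr$. By (6), $\frac13r\ln r\le T\le2\lambda$ for large $r$.

Dilate a separated set by the factor $1+2\beta$, and then move each point by a vector of $\beta K$. The result is still separated. Moving points into $U_T$ whenever this is possible, and dropping the others, gives

$$\rho(T)\ge\rho(0)(1+2\beta)^{-r}\,\mathsf P\{U_T\cap\beta K\ne\emptyset\}.\tag{9}$$

Let $Z=|U_T\cap\beta K|$, so that $\mathsf EZ=\beta^re^{-T}$. By Lemma 2,

$$\mathsf EZ^2=e^{-2T}\int_{\beta K}\int_{\beta K}e^{Tg(w-w')}\,dw\,dw'\le e^{-2T}(e\beta^{2r}+\beta^rJ),$$

where

$$J=\int_{\{h\le\ln T\}}\exp(Te^{-h(z)})\,dz.$$

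On $\{h\le1\}$ we have $e^{-h}\le1-h/2$. Also $\int e^{-Th(z)/2}dz=r!\,(2/T)^re^{-\lambda}$. Splitting the integral at $h=1$, we obtain

$$J\le e^{T-\lambda}(2r/T)^r+e^{T/e-\lambda}(\ln T)^r.$$

The first term is at most $(6e^{-C})^r=(\beta/2)^r$. The second is at most $e^{-(1-2/e)\lambda}(\ln T)^r=o(\beta^r)$. Hence $J\le\beta^r$ for large $r$, and

$$\mathsf P\{Z>0\}\ge\frac{(\mathsf EZ)^2}{\mathsf EZ^2}\ge\frac14.$$

Now (9) gives $\rho(T)\ge c^{r/2}/4>T$. Apply Lemma 5 with $m=1$. □

**Theorem 2.** Let $Y\subset\mathbb R^r$ be bounded with $|Y|>0$ and $|\partial Y|=0$, let $v$ be uniform on $Y$, and let $Y_0$ be a single point. Then the following hold as $r\to\infty$.

(a) Uniformly over all norms,

$$\big(1-e^{-1}-o(1)\big)\lambda\le\theta^-\le\theta^+\le(1+o(1))\lambda.$$

In particular, for large $r$ and every norm,

$$0.316\,r\ln r\le\theta^-\le\theta^+\le r\ln r+r\ln\ln r+2r+1.$$

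(b) If the translative packing density of $K$ is at least $(c/2)^r$ for a fixed $c>1$, then $\theta^\pm=(1+o(1))\lambda$.

(c) For the maximum norm, $\theta^\pm=r\ln r+r\ln\ln r+O(r)$.

(d) For the $\ell_q$ norm with fixed $2<q<\infty$, $\theta^\pm=(\frac12+o(1))\,r\ln r$.

The lower bounds hold already for finite $X$, for $S$ 1-Lipschitz in $y$, and for $\varepsilon_1=\varepsilon_2=0$, $\varepsilon_3=\delta$, however ties between solutions are broken.

*Proof.* (a) The upper bounds are Lemma 3. Fix $\kappa\in(0,\frac12)$ and put $T=(1-e^{-(1-2\kappa)})\lambda<2\lambda/3$. Then

$$\int_0^T\frac{dt}{(1-\kappa)(\lambda-t)}=\frac{1-2\kappa}{1-\kappa}<1.$$

By Lemma 6, for large $r$ a fine partition of $[0,T]$ satisfies the hypothesis of Lemma 5. Hence $\theta^-\ge T$. Since $\kappa$ is arbitrary, the first lower bound follows. The second follows from (6), because $(1-e^{-1})/2>0.316$.

(b) Combine Lemmas 3 and 7 with (6).

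(c) Here $K=[-\frac12,\frac12]^r$, $\rho(0)=2^r$ and $h(z)=\|z\|_1$. Thus $\lambda=\ln(r!/2^r)\ge r\ln r-2r$. Apply Lemmas 3 and 7.

(d) Elkies, Odlyzko and Rush [17] proved that the hypothesis of (b) holds for each fixed $q>2$ and large $r$. By (6), it remains to show that $\lambda\le\frac12r\ln r+O(r)$. Constants may now depend on $q$.

Let $B$ be the unit ball of $\ell_q$ and $f(y)=\exp(-\|y\|_q^q)$. The level sets of $f$ are dilates of $B=|B|^{1/r}K$. Integrating over them gives

$$\int f=|B|\,\Gamma\Big(1+\frac rq\Big),\qquad\int|\partial_zf|=2|B|^{(r-1)/r}\,h(z)\,\Gamma\Big(1+\frac{r-1}q\Big).$$

The quotient $\int|\partial_zf|\big/\int f$ equals $\mathsf E\big|\sum_iqz_i\operatorname{sign}(\xi_i)|\xi_i|^{q-1}\big|$, where the $\xi_i$ are independent with density proportional to $e^{-|u|^q}$. By the Cauchy–Schwarz inequality, it is $O(\|z\|_2)$.

Since $\int f=(2\Gamma(1+1/q))^r$, Stirling's formula gives $|B|^{1/r}=O(r^{-1/q})$. It also gives $\Gamma(1+r/q)/\Gamma(1+(r-1)/q)=O(r^{1/q})$. Hence $h(z)=O(\|z\|_2)$. So $\{h\le1\}$ contains a Euclidean ball whose radius does not depend on $r$, and the bound on $\lambda$ follows.

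All the lower bounds were obtained through Lemma 4. Undoing the rescaling and multiplying $S$ by $\delta$ proves the last assertion. □

**Remark 3.** If the random points are omitted, the worst case is $(\rho(0)+o(1))V$ as $\delta\to0$. The upper bound is Lemma 1. For the lower bound, let $X$ be a largest separated subset of $Y\setminus(y_0+K)$, and take $S(x,y)=\|x-y\|_K$ with $\varepsilon_1=\varepsilon_2=0$, $\varepsilon_3=1$. The constant $\rho(0)$ equals $2^r$ for the maximum norm and is exponential for $\ell_q$ with fixed $q>2$ [17]. For the Euclidean norm it is at least a constant times $r^2$, by Klartag's theorem [18]. In each of these cases the random points reduce it to order $r\ln r$.

**Remark 4.** Take $X=Y$ and $S(x,y)=\|x-y\|_K$, with the same tolerances. Then (2) holds only when $Y_{k-1}+K$ covers $Y$. The set $Y$ contains a number of disjoint translates of $K$ proportional to $V$. If only the random points are added, the coupon collector bound therefore gives $\mathsf EN\ge(1-o(1))V\ln V$. Thus the subproblem solutions cannot be omitted either.

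**Remark 5.** In the same example, any rule for enlarging the master problem needs at least $(\vartheta-o(1))V$ points, where $\vartheta$ is the translative covering density of $K$. The preprint [19] constructs symmetric convex bodies with $\vartheta\ge c\,r\ln r$ for all large $r$, where $c>0$ is absolute. For the corresponding norms, no rule that adds two points per iteration improves the worst case of the semistochastic scheme by more than an absolute factor as $\delta\to0$.

**Remark 6.** For the Euclidean norm $\lambda=\frac12r\ln r+O(r)$, so Theorem 2 places $\theta^\pm/(r\ln r)$ between $0.316$ and $\frac12+o(1)$. We have not determined the leading constant in this case.

## REFERENCES

[1] G. B. Dantzig and P. Wolfe: The decomposition algorithm for linear programs. Econometrica *29* (1961), 767–778.

[2] J. F. Benders: Partitioning procedures for solving mixed-variables programming problems. Numer. Math. *4* (1962), 238–252.

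[3] J. W. Blankenship and J. E. Falk: Infinitely constrained optimization problems. J. Optim. Theory Appl. *19* (1976), 261–281.

[4] Tran Quoc Chien: Semistochastic decomposition scheme in mathematical programming and game theory. Kybernetika *27* (1991), 6, 535–541.

[5] A. Mutapcic and S. Boyd: Cutting-set methods for robust convex optimization with pessimizing oracles. Optim. Methods Softw. *24* (2009), 381–406.

[6] E. M. Turan, J. Jäschke and R. Kannan: Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs. arXiv:2303.00219.

[7] S. Janson: Random coverings in several dimensions. Acta Math. *156* (1986), 83–118.

[8] C. A. Rogers: A note on coverings. Mathematika *4* (1957), 1–6.

[9] I. Dumer: Covering spheres with spheres. Discrete Comput. Geom. *38* (2007), 665–679.

[10] B. Bukh, J. Gao, X. Liu, O. Pikhurko and S. Sun: Covering large-dimensional Euclidean spaces by random translates of a given convex body. arXiv:2510.25685.

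[11] M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe: A new lower bound for sphere packing. arXiv:2312.10026.

[12] C. Schildkraut: Lower bounds for sphere packing in arbitrary norms. arXiv:2406.07479.

[13] C. M. Petty: Isoperimetric problems. In: Proc. Conf. on Convexity and Combinatorial Geometry, Univ. of Oklahoma, Norman 1971, 26–41.

[14] G. Zhang: Restricted chord projection and affine inequalities. Geom. Dedicata *39* (1991), 213–222.

[15] M. Schmuckenschläger: The distribution function of the convolution square of a convex symmetric body in $\mathbb R^n$. Israel J. Math. *78* (1992), 309–334.

[16] G. Last and M. Penrose: Lectures on the Poisson Process. Cambridge University Press, Cambridge 2017.

[17] N. D. Elkies, A. M. Odlyzko and J. A. Rush: On the packing densities of superballs and other bodies. Invent. Math. *105* (1991), 613–639.

[18] B. Klartag: Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042.

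[19] OpenAI: Translative covering densities of order $n\log n$. Preprint, github.com/openai/math, 2026.
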